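\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Necessary and Sufficient Constraint Qualification for Mixed Constrained Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moreira and de Oliveira proved that the asymptotic weak maximum principle for mixed constrained problems implies the classical one under a condition called AWMP-regularity. Their theorem also assumes weak continuity properties of the data and two a priori bounds on the approximating sequence. This paper gives an exact result that needs none of these three hypotheses. It concerns a complementary form of the asymptotic principle, which is shown to hold at every weak local minimizer. That principle implies the classical one, for all Lipschitz dynamics and costs, if and only if the constraints satisfy three conditions stated pointwise in time: a slope inequality, a closedness property and a uniform bound on multipliers. For convex constraints, the same conditions are necessary for the weak maximum principle to hold at all minimizers. A corresponding converse is proved for nonconvex, uniformly smooth constraints with an error bound. In both classes the bounded slope condition is therefore necessary. Finally, AWMP-regularity is characterized pointwise, which relates it to the classical constraint qualifications.
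\end{abstract}

\section{Introduction}

Every local minimizer of a smooth nonlinear program satisfies the approximate KKT (AKKT) conditions \cite{AHM}, and also their complementary version, CAKKT \cite{AMS}. Andreani et al.\ \cite{AMRS16,AMRS18} identified the weakest properties of the constraints under which these imply KKT, namely the cone continuity property (CCP) and CAKKT-regularity. The weakest property under which minimality itself implies KKT goes back to Gould and Tolle \cite{GT}. Sequential conditions for nonsmooth and infinite-dimensional problems are studied in \cite{BKMW,KM,Mehlitz}.

Moreira and de Oliveira \cite{MO24} brought these ideas to optimal control with the asymptotic weak maximum principle (AWMP). They consider Problem (P), posed on $T=[t_0,t_1]$:
\begin{subequations}
\begin{align}
&\text{minimize } \ \ell(x(t_0),x(t_1))\nonumber\\
&\text{over } \ (x,u)\in W^{1,1}(T;\R^n)\times L^1(T;\R^m)\text{ satisfying}\nonumber\\
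&\qquad \dot x(t)=f(t,x(t),u(t))\ \text{ a.e.},\label{dyn}\\
&\qquad b(t,x(t),u(t))=0,\quad g(t,x(t),u(t))\le0,\quad u(t)\in U(t)\ \text{ a.e.},\label{mixed}\\
&\qquad (x(t_0),x(t_1))\in C,\label{ends}
\end{align}
\end{subequations}
where $b$ and $g$ take values in $\R^{m_b}$ and $\R^{m_g}$.

In \cite{MO26}, the same authors introduce AWMP-regularity and prove that, under it, AWMP implies the classical weak maximum principle (WMP). Besides the standard hypotheses (H1)--(H6), their theorem uses three others. Hypothesis (H7) asks for weak continuity properties of the data. Hypotheses (H8) and (H9) are integrable bounds on the approximating sequence, so they are not conditions on the data. They also prove a converse for smooth data, assuming that the limit of the approximate costates is itself a costate. It does not involve (H8) or (H9), so the two directions do not form an equivalence. The nonsmooth case and the relation with classical constraint qualifications are left open. Continuous-time programs, which have no costate, are treated in \cite{MMO}.

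The goal of this work is an equivalence. We use a complementary version of AWMP, called CAWMP, and a condition on $(b,g,U)$ alone, called CAWMP-regularity. Under (H1)--(H6) only, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item CAWMP-regularity is necessary and sufficient for CAWMP to imply WMP for all Lipschitz data (Theorems \ref{thm:suff} and \ref{thm:weakest}). This is the main result. Its converse part assumes no relation between approximate and exact multipliers.
\item Every weak local minimizer satisfies CAWMP (Theorem \ref{thm:cawmp}). Hence CAWMP-regularity is a constraint qualification with no side conditions.
\item For convex constraints, it is the weakest constraint qualification of all. A variant is the weakest one for nonconvex, uniformly smooth constraints with an error bound (Theorem \ref{thm:min}).
\item AWMP-regularity has a pointwise characterization (Theorem \ref{thm:awmp}). As a consequence, the main theorem of \cite{MO26} holds without (H7) and (H8), and with (H9) weakened.
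\end{enumerate}

The classical qualifications for (P) are of full rank \cite{dPI}, Mangasarian--Fromovitz \cite{dPR} or constant rank \cite{AOPS} type. Clarke and de Pinho \cite{CdP} derive the maximum principle from a geometric bounded slope condition, and from their calibrated constraint qualification (CCQ). For autonomous constraints, Li and Ye \cite{LY} use the weak basic constraint qualification (WBCQ) together with calmness. All of these are sufficient conditions, and they concern minimizers. Our slope inequality is modelled on that of \cite{CdP}, and the sufficiency of our conditions \emph{at minimizers} could also be deduced from that paper. What is new for minimizers is their necessity.

When no qualification is imposed, the multipliers may be measures or charges; see Dmitruk and Osmolovskii \cite{DO} and Becerril and Cortez \cite{BC}. Particular examples, such as \cite[Example 3.3]{BC}, show that the costate may have to jump. Theorem \ref{thm:min} constructs such an example from every constraint system in the two classes of (iii) that violates the corresponding slope inequality.

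Section \ref{sec:prel} fixes the notation and recalls the earlier results. Section \ref{sec:cawmp} proves CAWMP. Section \ref{sec:cq} introduces the constraint qualification and proves its sufficiency and necessity. Section \ref{sec:crit} gives criteria for it and for AWMP-regularity, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

We write $B$ for the closed Euclidean unit ball, $|E|$ for the Lebesgue measure of a set $E$, $\|\cdot\|_p$ for the $L^p$ norm and $\rightharpoonup$ for weak convergence. Put $a^\pm=\max\{\pm a,0\}$, componentwise. The symbols $\Nc$, $\partial$ and $\partial_C$ denote the limiting normal cone, the limiting subdifferential and Clarke's generalized gradient. Derivatives of $f$, $b$ and $g$ are taken in $z=(x,u)$.

A reference pair $\bar z=(\bar x,\bar u)$ satisfying \eqref{mixed} is fixed throughout. It is a \emph{weak local minimizer} if it is feasible and minimizes the cost among the feasible processes in some $L^\infty$ neighbourhood of $\bar z$. Set
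\[
\Omega_\delta(t)=(\bar x(t)+\delta B)\times(\bar u(t)+\delta B),\qquad U_\delta(t)=U(t)\cap(\bar u(t)+\delta B).
\]
The following hypotheses are in force everywhere. Up to a reduction of $\delta>0$, they are (H1)--(H6) of \cite{MO26}.
\begin{itemize}
\item[(H1)] $f$ is measurable in $t$, and Lipschitz on $\Omega_{2\delta}(t)$ with an integrable constant $k_f(t)$.
\item[(H2)] $U$ has a Borel graph, and $U_\delta(t)$ is closed and convex a.e.
\item[(H3)] $C$ is closed, and $\ell$ is Lipschitz near $(\bar x(t_0),\bar x(t_1))$.
\item[(H4)] $(b,g)$ is measurable in $t$.
\item[(H5)] $(b,g)(t,\cdot)$ is $C^1$ on $\Omega_{2\delta}(t)$, and Lipschitz there with an integrable constant $k_{bg}(t)$.
\item[(H6)] $(f,b,g)(\cdot,\bar z(\cdot))$ is integrable, and $\bar u\in L^\infty$.
\end{itemize}

Let $\mu=(q,r,\zeta)\in\R^{m_b}\times\R^{m_g}\times\R^m$. The pair $(z,\mu)$ is \emph{admissible} at $t$ if $z\in\Omega_\delta(t)$, $u\in U_\delta(t)$, $r\le0$ and $\zeta\in\Nc_{U_\delta(t)}(u)$. Define
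\begin{align*}
W(t,z,\mu)&=(W_x,W_u)=\sum_iq_i\nabla b_i(t,z)+\sum_jr_j\nabla g_j(t,z)-(0,\zeta),\\
c(t,z,\mu)&=\sum_i|q_ib_i(t,z)|+\sum_j|r_jg_j(t,z)|,\qquad
c^-(t,z,\mu)=\sum_j|r_j|\,g_j^-(t,z).
\end{align*}
These functions are positively homogeneous in $\mu$. We have $c^-\le c$, with equality at $z=\bar z(t)$. We also set
\[
\Pen=\tfrac12\big(|b|^2+|g^+|^2\big),\qquad
S(t)=\{z\in\Omega_\delta(t): u\in U_\delta(t),\ \Pen(t,z)=0\}.
\]
An admissible pair is a \emph{penalty pair} if $(q,r)=-N\,(b,g^+)(t,z)$ for some $N\ge0$. In that case
\begin{equation}\label{penpair}
W=-N\nabla\Pen-(0,\zeta),\qquad c=2N\Pen .
\end{equation}

\begin{definition}[WMP]
A feasible process $\bar z$ \emph{satisfies WMP with $(\lambda,p)$}, where $\lambda\ge0$, $p\in W^{1,1}$ and $\lambda+\|p\|_\infty>0$, if there is $\mu\in L^1$ such that $(\bar z(t),\mu(t))$ is admissible with $c=0$ a.e., and
\begin{align}
&-(\dot p(t),0)-W(t,\bar z(t),\mu(t))\in\partial_C(p(t)\cdot f)(t,\bar z(t))\ \text{ a.e.},\label{adj}\\
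&(p(t_0),-p(t_1))\in(\lambda\,\partial\ell+\Nc_C)(\bar x(t_0),\bar x(t_1)).\label{trans}
\end{align}
\end{definition}

Since $b$ and $g$ are $C^1$, \eqref{adj} is the usual inclusion $(-\dot p,\zeta)\in\partial_C(p\cdot f+q\cdot b+r\cdot g)$.

An \emph{approximating sequence} consists of arcs $x^k,p^k\in W^{1,1}$, functions $u^k,\mu^k,e^k\in L^1$, numbers $\lambda_k\ge0$ and vectors $\vartheta^k$ such that $(z^k(t),\mu^k(t))$ is admissible a.e.\ and
\begin{align}
&\lambda_k+\|p^k\|_\infty=1,\label{norm}\\
&-(\dot p^k(t),0)-W^k(t)-e^k(t)\in\partial_C(p^k(t)\cdot f)(t,z^k(t))\ \text{ a.e.},\label{aadj}\\
&(p^k(t_0),-p^k(t_1))-\vartheta^k\in(\lambda_k\partial\ell+\Nc_C)(x^k(t_0),x^k(t_1)).\label{atrans}
\end{align}
Here $W^k$, $c_k$ and $c^-_k$ stand for $W$, $c$ and $c^-$ evaluated along $(z^k,\mu^k)$. When constructing such sequences it is enough to keep $\lambda_k+\|p^k\|_\infty$ away from zero, since \eqref{norm} then follows by division.

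\begin{definition}[AWMP and AWMP-regularity \cite{MO26}]\label{def:awmp}
An approximating sequence is an \emph{AWMP sequence} at $\bar z$ if $e^k\rightharpoonup0$ in $L^1$, $\vartheta^k\to0$ and
\begin{equation}\label{weakconv}
\|x^k-\bar x\|_\infty\to0,\qquad\|u^k-\bar u\|_1\to0,\qquad c^-_k\to0\ \text{ a.e.}
\end{equation}
The pair $\bar z$ is \emph{AWMP-regular} if the following holds. Let $(z^k,\mu^k)$ be admissible a.e.\ and satisfy \eqref{weakconv}, with $x^k\in W^{1,1}$ and $\mu^k\in L^1$. Suppose that $W^k\rightharpoonup w$ in $L^1$ and that the $|W^k_u|$ have a common integrable majorant. Then $w=W(\cdot,\bar z,\mu)$ for some $\mu\in L^1$ with $(\bar z,\mu)$ admissible and $c=0$ a.e.
\end{definition}

The second part is \cite[Definition 3.5]{MO26}, with the bound $k_\psi$ there understood as one majorant for each sequence (compare \cite[Remark 4.1]{MO26}). We have omitted its endpoint component, which always passes to the limit because $\Nc_C$ has a closed graph.

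Theorems 3.6 and 3.7 of \cite{MO26} derive WMP from AWMP, and hence from minimality, under AWMP-regularity and three further hypotheses:
\begin{itemize}
\item[(H7)] on the tube in $W^{1,1}\times L^2$, the map $z\mapsto\int_{t_0}^{\,\cdot}f(s,z)\dif s$ is completely continuous and $\int_T\Pen(t,z)\dif t$ is weakly sequentially lower semicontinuous;
\item[(H8)] the $|e^k|$ have a common integrable majorant;
\item[(H9)] the $|W^k_x|$ have a common integrable majorant.
\end{itemize}
We shall use none of them. We do use three standard facts.
\begin{itemize}
\item[(F1)] A Lebesgue$\,\otimes\,$Borel measurable subset of $T\times\R^l$ has a Lebesgue measurable projection on $T$, and a measurable selection over that projection \cite[Theorems III.22 and III.23]{CV}.
\item[(F2)] On a Hilbert space, let $F_1$ be lower semicontinuous and $F_2$ locally Lipschitz. At a local minimizer of $F_1+F_2$ one has $0\in\partial F_1+\partial_CF_2$ \cite[Sections 1.10 and 2.6]{CLSW}.
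\item[(F3)] Let $h$ be measurable in $t$ and globally Lipschitz in $y$ with a constant in $L^2$, and let $h(\cdot,0)\in L^1$. Then each generalized gradient of $y\mapsto\int h(t,y(t))\dif t$ on $L^2$ is a selection of $\partial_Ch(t,y(t))$ \cite[Theorem 2.7.5]{Clarke}.
\end{itemize}
The relation $\zeta\in\Nc_{U_\delta(t)}(u)$ says that $u$ is the projection of $u+\zeta$ on $U_\delta(t)$. So, after discarding a null set of times, the admissible triples $(t,z,\mu)$ form a measurable set. The measurable choices made below all rest on (F1).

\section{The Complementary Asymptotic Weak Maximum Principle}\label{sec:cawmp}

Without (H9), AWMP sequences may exist at non-extremal processes even for the simplest mixed constraint.

\begin{example}\label{ex:spike}
Take $T=[0,1]$, $n=m=1$, $U=\R$, $b=u-x$, $f=0$, $\ell=-x(1)$, $C=\R^2$ and $\bar z=0$. Conditions \eqref{adj} and \eqref{trans} force $q=0$ and $\lambda=p(1)=p(0)=0$, so WMP fails. Now put $u^k=\delta$ and $q^k=\zeta^k=k$ on $[0,1/k]$, and let these functions vanish elsewhere. With $x^k=0$, $p^k(t)=\min\{kt,1\}$ and $\lambda_k=1$, we obtain an AWMP sequence after normalization.
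\end{example}

We therefore strengthen the notion. The complementarity requirement is the integral analogue of the one in \cite{AMS}.

\begin{definition}[CAWMP]
An approximating sequence is a \emph{CAWMP sequence} at $\bar z$ if
\[
\|z^k-\bar z\|_\infty+\|e^k\|_1+\|c_k\|_1+|\vartheta^k|\to0 .
\]
A feasible process $\bar z$ \emph{satisfies CAWMP} if such a sequence exists.
\end{definition}

Every CAWMP sequence has a subsequence that is an AWMP sequence and obeys (H8). The next theorem therefore strengthens the asymptotic principle of \cite{MO24}, as stated in \cite[Theorem 2.4]{MO26}, and removes (H7) from it. The proof starts from the familiar device of penalizing the dynamics and applying Ekeland's principle (see \cite{Clarke,Vinter}). The mixed constraints are penalized only afterwards, when the functional has become linear in $\dot x$. This is why no convexity is needed.

\begin{theorem}\label{thm:cawmp}
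Every weak local minimizer $\bar z$ of (P) has a CAWMP sequence. It can be chosen so that $x^k\to\bar x$ in $W^{1,1}$ and $(z^k(t),\mu^k(t))$ is a penalty pair a.e.
\end{theorem}

\begin{proof}
Let $L=\int_T(1+k_f+k_{bg})$ and $\rho=(1+k_f+k_{bg})/L$. Use $\int_{t_0}^t\rho$ as the new time, and divide $f$, $b$ and $g$ by $\rho$. A sequence for the new problem gives one for the old problem on multiplying $\zeta^k$ and $e^k$ by $\rho$. This preserves penalty pairs and all the norms that must tend to zero. After a translation, we may thus assume
\[
T=[0,1],\quad k_f,k_{bg}\le L,\quad\bar z=0,\quad f(t,0)=0,\quad\ell(0,0)=0 .
\]
Reduce $\delta$ so that minimality and the Lipschitz property of $\ell$ hold on $\Omega_\delta$. Write $\Theta x=(x(0),x(1))$. Let $H=W^{1,2}$, with $\|x\|_H^2=|x(0)|^2+\|\dot x\|_2^2$, and put $\|z\|=\|x\|_H+\|u\|_\infty$. Fix $0<\alpha<\min\{\delta,1\}/4$.

\emph{Step 1: a Lagrangian inequality.} Let $X$ be the set of $z\in H\times L^\infty$ with $\Theta x\in C$ and $z(t)\in S(t)$ a.e. It is complete. The function
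\[
J(z)=\Big(\big[(\ell(\Theta x)+\alpha^2)^+\big]^2+\|\dot x-f(\cdot,z)\|_2^2\Big)^{1/2}
\]
is continuous on $X$ and, by minimality, positive. Also $J(0)=\alpha^2$. Ekeland's principle gives $\hat z\in X$ with $\|\hat z\|\le\alpha$ that minimizes $J+\alpha\|\cdot-\hat z\|$ on $X$. Put
\begin{gather*}
\lambda=\frac{(\ell(\Theta\hat x)+\alpha^2)^+}{J(\hat z)},\qquad
\pi=\frac{\dot{\hat x}-f(\cdot,\hat z)}{J(\hat z)},\\
\Lag(z)=\lambda\ell(\Theta x)+\int\pi\cdot(\dot x-f(t,z))\dif t .
\end{gather*}
Then $\lambda^2+\|\pi\|_2^2=1$. The function $J$ is the composition of a Lipschitz map into $\R\times L^2$ with $(a,v)\mapsto((a^+)^2+\|v\|_2^2)^{1/2}$, which is Fr\'echet differentiable where it is positive. Hence $J(z)-J(\hat z)=\Lag(z)-\Lag(\hat z)+o(\|z-\hat z\|)$. So there is $\beta\in(0,\alpha)$ with
\begin{equation}\label{lagr}
\Lag(z)+2\alpha\|z-\hat z\|\ge\Lag(\hat z)\qquad\text{for }z\in X,\ \|z-\hat z\|\le\beta .
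\end{equation}

\emph{Step 2: penalization of the mixed constraints.} Let $\Delta(x,\sigma)=\|x-\hat x\|_H+\sigma$. For $N\in\mathbb N$, minimize
\[
F_N(z,\sigma)=\Lag(z)+N\int\Pen(t,z)\dif t+3\alpha\Delta(x,\sigma)
\]
subject to $\sigma\ge0$, $\Delta(x,\sigma)\le\beta$, $\Theta x\in C$ and $u(t)\in U_\delta(t)\cap(\hat u(t)+\sigma B)$ a.e. To see that a minimizer exists, put
\[
V_N(t,x,\sigma)=\min\{-\pi(t)\cdot f(t,x,u)+N\Pen(t,x,u): u\in U_\delta(t)\cap(\hat u(t)+\sigma B)\}.
\]
This function is lower semicontinuous in $(x,\sigma)$ and bounded below by $-2\delta L|\pi(t)|$. Along a subsequence of a minimizing sequence, the arcs converge weakly in $H$ and uniformly, and the numbers $\sigma$ converge. Fatou's lemma for $V_N$ and a measurable choice of the minimizing $u$ give a minimizer $(z_N,\sigma_N)$. Write $\Delta_N=\Delta(x_N,\sigma_N)$ and $I_N=\frac N2\int\Pen(t,z_N)\dif t$. Comparison with $(\hat z,0)$ yields
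\begin{equation}\label{brackets}
\big[\Lag(z_N)+I_N+2\alpha\Delta_N\big]+\big[I_N+\alpha\Delta_N\big]\le\Lag(\hat z).
\end{equation}

Pass to a subsequence with $x_N\rightharpoonup x_*$ in $H$ and $\sigma_N\to\sigma_*$. Define $V_\infty$ like $V_N$, with the constraint $\Pen=0$ in place of the penalty and $\min\emptyset=+\infty$. Since $U_\delta(t)$ is compact,
\[
\liminf_N\big[-\pi\cdot f(t,z_N)+\tfrac N2\Pen(t,z_N)\big]\ge V_\infty(t,x_*(t),\sigma_*)\quad\text{a.e.}
\]
By Fatou's lemma, the lower limit of the first bracket in \eqref{brackets} is at least
\[
\lambda\ell(\Theta x_*)+\int\big(\pi\cdot\dot x_*+V_\infty(t,x_*,\sigma_*)\big)\dif t+2\alpha\Delta(x_*,\sigma_*).
\]
In particular, $V_\infty(t,x_*(t),\sigma_*)$ is finite a.e., and it is attained at a measurable $u_*(t)$. Then $z_*\in X$ and $\|z_*-\hat z\|\le\Delta(x_*,\sigma_*)\le\beta$. By \eqref{lagr}, the last display is at least $\Lag(\hat z)$. The second bracket in \eqref{brackets} therefore tends to zero. Fix $N$ with $\Delta_N<\beta$ and $4I_N\le\alpha$.

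\emph{Step 3: multipliers.} The function $h=-\pi\cdot f+N\Pen$ is Lipschitz on $\Omega_{2\delta}$ with a constant $k_h\in L^2$. Extend it to all $z$ by composing with the projection on $\Omega_{2\delta}$. We claim that $(z_N,\sigma_N)$ is a local minimizer in $H\times L^2\times\R$ of
\[
\lambda\ell(\Theta x)+\int\big[\pi\cdot\dot x+h(t,z)+k_h(t)(|u-\hat u|-\sigma)^+\big]\dif t+3\alpha\Delta(x,\sigma),
\]
subject only to $\Theta x\in C$, $u(t)\in U_\delta(t)$ a.e.\ and $\sigma\ge0$. Indeed, move $u(t)$ towards $\hat u(t)$ by the distance $(|u-\hat u|-\sigma)^+$. It stays in the convex set $U_\delta(t)$, and $h$ grows by at most the added term. Since $\Delta_N<\beta$, the claim follows from Step 2.

Apply (F2), taking for $F_1$ the sum of $\lambda\ell\circ\Theta$ and the indicators of the three constraints. This function is separable in $x$, $u$ and $\sigma$, and $\Theta$ is surjective. With (F3), we obtain
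\begin{itemize}
\item $\xi\in(\lambda\partial\ell+\Nc_C)(\Theta x_N)$;
\item $L^2$ selections $\zeta(t)\in\Nc_{U_\delta(t)}(u_N(t))$ and $a(t)\in\partial_C(\pi(t)\cdot f)(t,z_N(t))$;
\item $L^2$ functions $\eta,\nu$ with $|\eta|\le\nu$, where $(\eta,-\nu)$ is a subgradient of the added term in $(u,\sigma)$;
\item $(v_0,v)\in\R^n\times L^2$ with $|v_0|,\|v\|_2\le3\alpha$.
\end{itemize}
The components of the stationarity condition in $x$, $u$ and $\sigma$ are
\begin{gather*}
\xi\cdot\Theta y+v_0\cdot y(0)+\int\big[(\pi+v)\cdot\dot y+(N\nabla_x\Pen-a_x)\cdot y\big]\dif t=0\quad\forall\,y\in H,\\
N\nabla_u\Pen-a_u+\eta+\zeta=0\ \text{ a.e.},\qquad\int\nu\dif t\le3\alpha .
\end{gather*}
By the du Bois-Reymond lemma, $p=\pi+v$ is absolutely continuous, $\dot p=N\nabla_x\Pen-a_x$, and $(p(0),-p(1))=\xi+(v_0,0)$. Set $(q,r)=-N(b,g^+)(t,z_N)$. By \eqref{penpair},
\[
-(\dot p,0)-W=a-(0,\eta)\in\partial_C(p\cdot f)(t,z_N)+(L|v|+\nu)B .
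\]
Thus \eqref{aadj} and \eqref{atrans} hold with $\|e\|_1\le3\alpha(L+1)$ and $|\vartheta|\le3\alpha$. Moreover, $\|c\|_1=4I_N\le\alpha$, $\|z_N\|\le2\alpha$, and
\[
\lambda+\|p\|_\infty\ge\lambda+\|\pi\|_2-3\alpha\ge1-3\alpha .
\]
Normalizing and letting $\alpha\to0$ completes the proof.
\end{proof}

\section{A Necessary and Sufficient Constraint Qualification}\label{sec:cq}

The constraint qualification is expressed through the following subsets of $\R^{n+m}$.

\begin{definition}
$K_M(t)$ is the set of vectors $W(t,\bar z(t),\mu)$ with $(\bar z(t),\mu)$ admissible, $c=0$ and $|\mu|\le M$. We put $K(t)=\bigcup_{M>0}K_M(t)$.
\end{definition}

\begin{definition}
$\Lambda(t)$ is the set of limits of $W(t,z^k,\mu^k)$ along pairs admissible at $t$ with $z^k\to\bar z(t)$ and $c(t,z^k,\mu^k)\to0$. The set $\Lambda^-(t)$ is defined with $c^-$ in place of $c$. The set $\Lambda^{\rm p}(t)$ is defined like $\Lambda(t)$, using penalty pairs only.
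\end{definition}

Each $K_M(t)$ is compact and convex, and contains $0$. The three limit sets are closed cones, and $K(t)\subset\Lambda(t)\subset\Lambda^-(t)$. The graph of $\Lambda$ is measurable, being the zero set of the Carath\'eodory function
\[
(t,w)\mapsto\inf\{|z-\bar z(t)|+c+|W-w|:(z,\mu)\text{ admissible at }t\}.
\]
The same argument applies to $\Lambda^-$ and $K_M$, and so $K$ has a measurable graph too.

\begin{definition}\label{def:reg}
The pair $\bar z$ is \emph{CAWMP-regular} if there are $\kappa,\varepsilon,M>0$ such that, for a.e.\ $t$:
\begin{itemize}
\item[(R1)] $|W_x|\le\kappa(|W_u|+c)$ for every admissible pair with $|z-\bar z(t)|\le\varepsilon$;
\item[(R2)] $\Lambda(t)\subset K(t)$;
\item[(R3)] $K(t)\cap B\subset K_M(t)$.
\end{itemize}
\end{definition}

Condition (R2) is the CAKKT-regularity of \cite{AMRS18} at a frozen time, adapted to the presence of $U$. It requires no uniformity in $t$. Conditions (R2) and (R3) together are strictly weaker than AWMP-regularity (Theorem \ref{thm:awmp} and Example \ref{ex:two}). Condition (R1) takes over the role of (H9), but it involves the constraints only. It implies the WBCQ of \cite{LY} along $\bar z$, that is,
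\begin{equation}\label{wbcq}
K(t)\cap(\R^n\times\{0\})=\{0\}\quad\text{a.e.}
\end{equation}

The first lemma is a standard lower closure argument.

\begin{lemma}\label{lem:closure}
Let $\Gamma$ have nonempty closed convex values and a measurable graph, with $\dist(0,\Gamma(\cdot))\in L^1$. Suppose that $w^k\rightharpoonup w$ in $L^1$ and that, for a.e.\ $t$, all cluster points of $\{w^k(t)\}$ lie in $\Gamma(t)$. Then $w(t)\in\Gamma(t)$ a.e.

If (R3) holds, this applies to $\Gamma=K$. In that case $w=W(\cdot,\bar z,\mu)$ for some $\mu\in L^1$ with $(\bar z,\mu)$ admissible and $c=0$ a.e.
\end{lemma}

\begin{proof}
By the Dunford--Pettis theorem, the functions $D_k=\dist(w^k,\Gamma)$ are uniformly integrable. For each $R$, we have $D_k\one_{\{|w^k|\le R\}}\to0$ a.e., while $|\{|w^k|>R\}|\le\sup_j\|w^j\|_1/R$. Hence $\int D_k\to0$. The functional $y\mapsto\int\dist(y,\Gamma)$ is convex and continuous on $L^1$, so it vanishes at $w$.

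Under (R3), the convex cone $K(t)$ is closed, and (F1) selects a multiplier with $|\mu(t)|\le M|w(t)|$.
\end{proof}

\begin{lemma}\label{lem:limit}
Assume (R3), and consider an AWMP sequence at a feasible $\bar z$. Suppose that $\{W^k_x\}$ is uniformly integrable and that, for a.e.\ $t$, all cluster points of $\{W^k(t)\}$ lie in $K(t)$. Then, along a subsequence, $\lambda_k\to\lambda$ and $p^k\to p$ uniformly, and $\bar z$ satisfies WMP with $(\lambda,p)$.
\end{lemma}

\begin{proof}
Let $a^k$ be the left side of \eqref{aadj}, so that $|a^k|\le k_f$. The weakly convergent sequence $\{e^k\}$ is uniformly integrable. Hence so are $\{W^k_u\}$ and $\{\dot p^k\}$. Along a subsequence, $\lambda_k\to\lambda$, $p^k\to p$ uniformly, $\dot p^k\rightharpoonup\dot p$, $W^k\rightharpoonup w$ and $z^k\to\bar z$ a.e. Thus $a^k\rightharpoonup-(\dot p,0)-w$.

Lemma \ref{lem:closure} gives an integrable multiplier for $w$. Since $(p,z)\mapsto\partial_C(p\cdot f)(t,z)$ has a closed graph, the same lemma applies to $\{a^k\}$ with $\Gamma(t)=\partial_C(p(t)\cdot f)(t,\bar z(t))$, and gives \eqref{adj}. Finally, \eqref{norm} passes to the limit, and so does \eqref{atrans}, because $\partial\ell$ is locally bounded and both $\partial\ell$ and $\Nc_C$ have closed graphs.
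\end{proof}

\begin{theorem}\label{thm:suff}
Let $\bar z$ be feasible and CAWMP-regular. Then every CAWMP sequence at $\bar z$ has a subsequence along which $(\lambda_k,p^k)$ converges uniformly to a pair $(\lambda,p)$ with which $\bar z$ satisfies WMP. In particular, WMP holds if $\bar z$ is a weak local minimizer.
\end{theorem}

\begin{proof}
By \eqref{aadj}, $|W^k_u|\le k_f+|e^k|$. For large $k$, (R1) then gives $|W^k_x|\le\kappa(k_f+|e^k|+c_k)$, so $\{W_x^k\}$ is uniformly integrable. Along a subsequence, $c_k\to0$ a.e. The cluster points of $\{W^k(t)\}$ then lie in $\Lambda(t)\subset K(t)$, and Lemma \ref{lem:limit} applies. The last assertion follows from Theorem \ref{thm:cawmp}.
\end{proof}

\begin{example}\label{ex:two}
Let $T=[0,1]$, $n=m=1$, $U=\R$ and $\bar z=0$.

(a) Take $b=u-x$ and $g=(u-x)\exp x$. Near $\bar z$,
\[
W=(q+r\exp x)(-1,1)+(rg,0),
\]
so $|W_x+W_u|\le c$. Hence $\Lambda(t)=K(t)=\R(-1,1)$, and (R1)--(R3) hold. The choice $z=(0,1/k)$, $q=-r=k$ shows that $(-1,0)\in\Lambda^-(t)$. By Theorem \ref{thm:awmp} below, $\bar z$ is not AWMP-regular. The Mangasarian--Fromovitz and constant rank conditions fail as well.

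(b) The constraints $u-t^{-1/2}x=0$, $u^2=0$ and $t^{1/2}u=0$ violate only (R1), only (R2) and only (R3), respectively. The first is AWMP-regular. With this constraint and the data $f,\ell,C$ of Example \ref{ex:spike}, $\bar z$ is the only feasible process with a bounded control, yet WMP fails. So (H9) cannot simply be deleted from \cite[Theorem 3.7]{MO26}.
\end{example}

We now show that CAWMP-regularity cannot be weakened. Keep $(b,g,U)$ and $\bar z$ fixed. A \emph{problem} is any choice of $(f,\ell,C)$ that satisfies the standing hypotheses and makes $\bar z$ feasible. It is \emph{linear} if $f(t,\cdot)$ is affine, $\ell$ is linear and $C=\R^{2n}$. An \emph{extended problem} may also contain further states and controls, with reference value zero, which do not occur in \eqref{mixed}. Running costs, for instance, give extended problems. Adjoining such variables does not affect (R1)--(R3).

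\begin{theorem}\label{thm:weakest}
The following statements are equivalent.
\begin{enumerate}[label=\rm(\alph*)]
\item $\bar z$ is CAWMP-regular.
\item In every problem, every CAWMP sequence at $\bar z$ has a subsequence as in Theorem \ref{thm:suff}.
\item In every extended problem, CAWMP at $\bar z$ implies WMP at $\bar z$.
\item Condition \eqref{wbcq} holds and, in every linear problem, CAWMP at $\bar z$ implies WMP at $\bar z$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas.

\begin{lemma}\label{lem:real}
Let $w$ be an integrable selection of $\Lambda$. There are a.e.\ admissible $(z^k,\mu^k)$, with $\mu^k\in L^\infty$ and $x^k-\bar x\in C_c^\infty(t_0,t_1)$, such that
\[
\|z^k-\bar z\|_\infty+\|c_k\|_1+\|W^k-w\|_1\to0 .
\]
The same holds with $\Lambda^-$ and $c^-$ in place of $\Lambda$ and $c$.
\end{lemma}

\begin{proof}
Given $\alpha\in(0,\delta)$, select a measurable admissible $(z,\mu)$ with $|z-\bar z|+c+|W-w|<\alpha$ a.e. Replace $\mu$ by $0$ on $\{|\mu|>R\}$, where $R$ is so large that the integral of $|w|$ over this set is less than $\alpha$. Then $\int(c+|W-w|)<\alpha(1+|T|)$. Choose $y_i\in C_c^\infty(t_0,t_1)$ with $|y_i|\le\alpha$ and $y_i\to x-\bar x$ a.e. Replacing $x$ by $\bar x+y_i$ preserves admissibility. By (H5), (H6) and dominated convergence, it also preserves the integral inequality for large $i$.
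\end{proof}

\begin{lemma}\label{lem:spike}
Suppose that (R1) fails for all $\kappa,\varepsilon$. Then there are $\tau\in T$, a unit vector $d$, and sets $E_k\subset T\cap[\tau-1/k,\tau+1/k]$ of positive measure such that each $t\in E_k$ has an admissible pair with
\begin{equation}\label{spike}
|z-\bar z(t)|+|W+(d,0)|+c<1/k .
\end{equation}
If (R1) already fails on penalty pairs, these can be taken to be penalty pairs.
\end{lemma}

\begin{proof}
Fix $j$. By homogeneity, for $t$ in a set of positive measure there is a pair with $|z-\bar z(t)|\le1/j$, $|W_x|=1$ and $|W_u|+c<1/j$. Cover the product of $T$ and the unit sphere by finitely many balls of radius $1/j$ centred in it. For one centre $(\tau_j,d_j)$, the times that have such a pair with $(t,-W_x)$ in the corresponding ball form a set of positive measure. Take for $(\tau,d)$ a cluster point of the centres, and pass to a suitable subsequence.
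\end{proof}

Given $\tau\in T$, a Lipschitz function $\phi$ on $\R^n$ and $0\le\gamma\in L^1$, consider the auxiliary problem
\[
\text{minimize }\ \phi(x(\tau)-\bar x(\tau))+\int_T\gamma\,|u-\bar u|\dif t\quad\text{subject to }\dot x=\dot{\bar x}+v\text{ and \eqref{mixed}},\tag{Q}
\]
with free endpoints and a new control $v\in\R^n$. We regard (Q) as an extended problem, with new states governed by $\dot y=\one_{\{t>\tau\}}v$ and $\dot y_0=\gamma|u-\bar u|$, and with the cost
\[
\ell=\phi\big(x(t_1)-\bar x(t_1)-y(t_1)+y(t_0)\big)+y_0(t_1)-y_0(t_0).
\]

\begin{lemma}\label{lem:Q}
If $0\notin\partial\phi(0)$, then $\bar z$ does not satisfy WMP in (Q).
\end{lemma}

\begin{proof}
Write $p=(p_x,p_y,p_{y_0})$. For some $\xi\in\partial\phi(0)$, condition \eqref{trans} reads $p(t_0)=\lambda(0,\xi,-1)$ and $p(t_1)=\lambda(-\xi,\xi,-1)$. By \eqref{adj}, $p_y$ and $p_{y_0}$ are constant, and $p_x=-\lambda\xi\one_{\{t>\tau\}}$ a.e. The continuous function $p_x$ thus takes both values $0$ and $-\lambda\xi$, and no others. Hence $\lambda\xi=0$, so $\lambda=0$ and $p=0$.
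\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weakest}]
By Theorem \ref{thm:suff}, (a) implies (b), (c) and (d). The converses take two steps.

\emph{Step 1: each of (b), (c), (d) implies (R1).} Suppose that (R1) fails, and apply Lemma \ref{lem:spike}. Let $k>1/\delta$. Since \eqref{spike} is strict, we may take $x-\bar x(t)$ to be rational. After shrinking $E_k$, this vector is a constant $\xi_k$, and $(u,\mu)$ can be selected measurable and bounded on $E_k$. Put $x^k=\bar x+\xi_k$. Let $(u^k,\mu^k)$ be $(u,\mu/|E_k|)$ on $E_k$ and $(\bar u,0)$ elsewhere, and set $p^k(t)=-\int_{t_0}^tW^k_x$. Then
\[
\|W^k_u\|_1+\|c_k\|_1\to0,\qquad\|p^k\|_\infty\le2,\qquad p^k(t_0)=0,\qquad p^k(t_1)\to d,
\]
and $p^k$ varies only within distance $1/k$ of $\tau$.

With $\lambda_k=1$ and $e^k=(0,-W^k_u)$, this gives a CAWMP sequence for the linear problem $f=\dot{\bar x}(t)$, $\ell=-d\cdot x(t_1)$. No subsequence of the normalized costates is equicontinuous, so (b) fails.

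If \eqref{wbcq} holds, then \eqref{adj} forces $\dot p=0$ in this problem. Condition \eqref{trans} gives $0=p(t_0)=p(t_1)=\lambda d$. So WMP fails, and hence (d) fails.

Finally, consider (Q) with $\phi(a)=-d\cdot a$ and $\gamma=0$. The costates $(p^k,-d,-1)$ give a CAWMP sequence, because the only new residual has modulus $|p^k-d\one_{\{t>\tau\}}|$, which tends to zero in $L^1$. By Lemma \ref{lem:Q}, (c) fails.

\emph{Step 2: if (R1) holds and (R2) or (R3) fails, then some linear problem satisfies CAWMP but not WMP.} This will contradict each of (b), (c), (d). By (R1),
\begin{equation}\label{slope}
|\varphi|\le\kappa|\psi|\qquad\text{for all }(\varphi,\psi)\in\Lambda(t).
\end{equation}
For each $j\in\mathbb N$, the inclusion $\Lambda(t)\cap B\subset K_j(t)$ fails on a set $E_j$ of positive measure. By \eqref{slope} and scaling, we can select on $E_j$ a measurable $(\varphi_j,\psi_j)\in\Lambda\setminus K_j$ with $|\psi_j|=1$.

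The point $\varphi_j(t)$ is strictly separated from the compact convex set $\{\varphi:(\varphi,\psi_j(t))\in K_j(t)\}$, which may be empty. The separating vector can be taken from a fixed countable dense subset of the unit sphere. After shrinking $E_j$, it is a constant $d_j$. Now replace $\varphi_j(t)$ by a measurable maximizer of $d_j\cdot\varphi$ on the compact set $\{\varphi:(\varphi,\psi_j(t))\in\Lambda(t)\}$. For $t\in E_j$, we obtain
\begin{equation}\label{exposed}
\begin{aligned}
(\varphi,\psi_j(t))\in\Lambda(t)&\ \Longrightarrow\ d_j\cdot\varphi\le d_j\cdot\varphi_j(t),\\
(\varphi,\psi_j(t))\in K_j(t)&\ \Longrightarrow\ d_j\cdot\varphi<d_j\cdot\varphi_j(t).
\end{aligned}
\end{equation}
Since $K_j$ increases with $j$, this remains true when we pass to a subsequence and relabel.

Choose distinct density points $\tau_j\in(t_0,t_1)$ of the sets $E_j$. Along a subsequence, they are strictly monotone and $\sum_j|d_{j+1}-d_j|<1$. Take pairwise disjoint closed intervals $T_j\subset T$ centred at the $\tau_j$, and replace $E_j$ by $E_j\cap T_j$. Interpolate the values $d_j$ linearly between consecutive intervals, extend continuously by constants, and normalize. This gives an absolutely continuous function $d(\cdot)$ with $|d|=1$ on $T$ and $d=d_j$ on $T_j$. The matrix $A=\dot d\,d^{\top}-d\,\dot d^{\top}$ is integrable and skew-symmetric, and $Ad=\dot d$.

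The function
\[
w=(\varphi,\psi)=\sum_j\frac{\one_{E_j}}{j^2|E_j|}\,(\varphi_j,\psi_j)
\]
is an integrable selection of $\Lambda$. Consider the linear problem with data
\begin{equation}\label{test}
\begin{aligned}
f(t,z)&=\dot{\bar x}(t)+A(t)(x-\bar x(t))-\big[w(t)\cdot(z-\bar z(t))\big]\,d(t),\\
\ell&=d(t_0)\cdot x(t_0)-d(t_1)\cdot x(t_1).
\end{aligned}
\end{equation}
With $s=p\cdot d$, conditions \eqref{adj} and \eqref{trans} become
\begin{equation}\label{testadj}
W=s\,w-(\dot p-Ap,0),\qquad p(t_0)=\lambda d(t_0),\qquad p(t_1)=\lambda d(t_1).
\end{equation}
Lemma \ref{lem:real} therefore yields a CAWMP sequence, with $\lambda_k=1$, $p^k=d$ and $e^k=w-W^k$.

Suppose that WMP holds with some $(\lambda,p,\mu)$. By \eqref{testadj} and \eqref{slope},
\[
W_u=s\psi,\qquad|\dot p-Ap|\le2\kappa|s||\psi|,\qquad\dot s=d\cdot(\dot p-Ap)=d\cdot(s\varphi-W_x).
\]
If $\lambda=0$, Gronwall's lemma gives $p=0$, which is excluded. So we may take $\lambda=1$. Then $s(t_0)=s(t_1)=1$, and $s>0$ because $|\dot s|\le2\kappa|\psi||s|$.

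Outside the sets $E_j$ we have $\dot s=0$. On $E_j$, the vector $W/(s|\psi|)$ lies in $\Lambda(t)$ and has second component $\psi_j$. The first line of \eqref{exposed} then gives $\dot s\ge0$. Hence $s\equiv1$ and $d\cdot W_x=d\cdot\varphi$ a.e. By the second line of \eqref{exposed}, $W/|\psi|\notin K_j(t)$ a.e.\ on $E_j$, so $|\mu|>j|\psi|$ there. Consequently $\|\mu\|_1\ge\sum_j1/j=\infty$, a contradiction.
\end{proof}

\begin{remark}
Condition \eqref{wbcq} cannot be dropped from (d). For $b=z$ and $\bar z=0$, (R1) fails. Yet WMP holds in every non-extended problem, with $\lambda=0$ and any nonzero $p$ that vanishes at both endpoints.
\end{remark}

It remains to ask whether a weaker condition would do if only minimizers were of interest. Theorem \ref{thm:cawmp} suggests testing penalty pairs only, in the spirit of Hestenes' quasinormality \cite{Hestenes}.

\begin{definition}
The pair $\bar z$ is \emph{penalty-regular} if (R1) holds for penalty pairs, $\Lambda^{\rm p}(t)\subset K(t)$ a.e., and (R3) holds.
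\end{definition}

\begin{lemma}\label{lem:normals}
We have $K(t)\subset\Lambda^{\rm p}(t)$ a.e. Moreover, if (R1) holds for penalty pairs, then the bounded slope condition holds: for a.e.\ $t$,
\begin{equation}\label{BS}
|\nu_x|\le\kappa|\nu_u|\quad\text{whenever }z\in S(t),\ |z-\bar z(t)|<\min\{\varepsilon,\delta\},\ \nu\in\Nc_{S(t)}(z).
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu$ be a proximal normal to $S(t)$ at $z$, with $|z-\bar z(t)|<\delta$. For some $\sigma>0$, the point $z$ is the unique minimizer on $S(t)$ of $z'\mapsto-\nu\cdot z'+\sigma|z'-z|^2$. Add $k\Pen$, and minimize over the compact set $\{z'\in\Omega_\delta(t):u'\in U_\delta(t)\}$. The minimizers satisfy $z^k\to z$ and $k\Pen(t,z^k)\to0$. Fermat's rule and \eqref{penpair} give penalty pairs with $c\to0$ and $W=-\nu+2\sigma(z^k-z)\to-\nu$.

By a diagonal argument, such pairs exist for every limiting normal. This proves \eqref{BS}. It also proves the inclusion, since $-K(t)$ consists of Fr\'echet normals to $S(t)$ at $\bar z(t)$.
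\end{proof}

We consider two classes of constraints.
\begin{itemize}
\item[(C)] For a.e.\ $t$, $b(t,\cdot)$ is affine and each $g_j(t,\cdot)$ is convex on $\Omega_\delta(t)$.
\item[(E)] The function $k_{bg}$ is bounded. There is a modulus $\omega$, with $\omega(\eta)\to0$ as $\eta\downarrow0$, that bounds the oscillation of $\nabla(b,g)(t,\cdot)$ on $\bar z(t)+\eta B$ for a.e.\ $t$. There are $M_0,\varepsilon_0>0$ such that, for a.e.\ $t$,
\[
\dist(z,S(t))\le M_0|(b,g^+)(t,z)|\quad\text{if }|z-\bar z(t)|\le\varepsilon_0,\ u\in U(t).
\]
\end{itemize}
By compactness, (E) holds for autonomous $C^1$ constraints that are calm, as in \cite{LY}, at each point of the essential range of $\bar z$.

\begin{theorem}\label{thm:min}
Consider the property
\begin{itemize}
\item[\rm(M)] $\bar z$ satisfies WMP in every extended problem of which it is a weak local minimizer.
\end{itemize}
Penalty-regularity always implies (M). Under (E), the two are equivalent. Under (C), both are equivalent to CAWMP-regularity. In either class, (M) implies the bounded slope condition \eqref{BS}.
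\end{theorem}

\begin{proof}
For the first assertion, apply the proof of Theorem \ref{thm:suff} to the sequence of penalty pairs given by Theorem \ref{thm:cawmp}. Clearly, CAWMP-regularity implies penalty-regularity. In view of Lemma \ref{lem:normals}, it remains to show that (M) implies CAWMP-regularity under (C), and penalty-regularity under (E).

\emph{Step 1: basic estimates.} Let $(z,\mu)$ be admissible at $t$, and let $z'\in S(t)$. Then
\[
W\cdot(z'-z)\ge(q,r)\cdot\nabla(b,g)(t,z)(z'-z),\qquad(q,r)\cdot(b,g)(t,z')\ge0 .
\]
Under (C), the function $(q,r)\cdot(b,g)(t,\cdot)$ is concave, and so
\begin{equation}\label{convex}
W\cdot(z'-z)\ge-c .
\end{equation}
Under (E), for a penalty pair and $z,z'\in\bar z(t)+\eta B$, the mean value inequality gives
\begin{equation}\label{calm}
W\cdot(z'-z)\ge|(q,r)|\,\big(|(b,g^+)(t,z)|-\omega(\eta)|z'-z|\big).
\end{equation}
Take for $z'$ a point of $S(t)$ nearest to $z$, and choose $\eta$ with $\omega(\eta)\le1/(2M_0)$. The error bound then shows that $|(q,r)|\le2M_0|W|$ for all penalty pairs in a uniform tube around $\bar z$. Since $k_{bg}$ is bounded, $|\mu|\le M|W|$ there, for some constant $M$. Passing to the limit gives $\Lambda^{\rm p}(t)\cap B\subset K_M(t)$. By Lemma \ref{lem:normals}, the last two requirements of penalty-regularity are therefore automatic under (E).

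\emph{Step 2: the slope inequality.} Suppose that (R1) fails in case (C), or that it fails on penalty pairs in case (E). Translate so that $\bar z=0$, and take $\tau$, $d$ and $E_k$ from Lemma \ref{lem:spike}. Insert the pairs \eqref{spike} into \eqref{convex} or \eqref{calm}. In case (E) they satisfy $|(q,r)|\le4M_0$ for large $k$. We obtain a constant $L_0$ with the following property. For each $\theta\in(0,1)$ there is $\eta\in(0,\delta)$ such that, for all large $k$ and a.e.\ $t\in E_k$,
\begin{equation}\label{hidden}
d\cdot x'\le\theta|z'|+L_0/k\qquad\text{for all }z'\in S(t)\cap\eta B .
\end{equation}
For $j\ge1$, choose $\eta_j\downarrow0$ corresponding to $\theta_j=2^{-j-3}$, and put $\alpha_j=2^{-j-1}\eta_j$. Choose $k_j$ so large that \eqref{hidden} holds for $(\theta_j,\eta_j,k_j)$ and $(L_0+1)/k_j\le\alpha_{j+1}/4$. Consider (Q) with
\[
\phi(a)=\tfrac12|a|-d\cdot a,\qquad\gamma=\sum_j2^{-j}\,\frac{\one_{E_{k_j}}}{|E_{k_j}|}\in L^1 .
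\]
By Lemma \ref{lem:Q}, WMP fails at $\bar z$.

We show that $\bar z$ is nevertheless a weak local minimizer. Take a feasible process with $|v|\le1$ and $\|z\|_\infty\le\alpha_1$, and let $a=x(\tau)$. Its cost is nonnegative unless $d\cdot a>|a|/2$. In that case, choose $j$ with $\alpha_{j+1}<|a|\le\alpha_j$. On $E_{k_j}$ we have $|x(t)-a|\le1/k_j\le|a|$. At almost every $t\in E_{k_j}$, the inequality $|u(t)|<2^j|a|$ would give $|z(t)|\le2^{j+1}|a|\le\eta_j$. Then \eqref{hidden} would give
\[
d\cdot a\le2^{-j-3}\,2^{j+1}|a|+(L_0+1)/k_j\le|a|/2,
\]
which is false. Hence $|u|\ge2^j|a|$ a.e.\ on $E_{k_j}$, and $\int\gamma|u|\ge|a|\ge-\phi(a)$. The cost is again nonnegative. This contradicts (M), and case (E) is complete.

\emph{Step 3: (R2) and (R3) in case (C).} If one of them fails, then WMP fails in problem \eqref{test}. Passing to the limit in \eqref{convex} gives $w(t)\cdot(z'-\bar z(t))\ge0$ for $z'\in S(t)$. Along a feasible process in $\Omega_\delta$, the derivative of $d\cdot(x-\bar x)$ is $-w\cdot(z-\bar z)$. Its cost therefore exceeds that of $\bar z$ by $\int w\cdot(z-\bar z)\dif t\ge0$. So $\bar z$ is a weak local minimizer, which again contradicts (M).
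\end{proof}

\section{Sufficiency Criteria for AWMP- and CAWMP-Regularity}\label{sec:crit}

We first reduce AWMP-regularity, which is defined by weak limits in $L^1$, to finite-dimensional conditions.

\begin{theorem}\label{thm:awmp}
The pair $\bar z$ is AWMP-regular if and only if $\Lambda^-(t)\subset K(t)$ a.e.\ and (R3) holds.
\end{theorem}

\begin{proof}
Assume the two conditions, and take a sequence as in Definition \ref{def:awmp}. Along a subsequence, $z^k\to\bar z$ a.e. The cluster points of $\{W^k(t)\}$ then lie in $\Lambda^-(t)\subset K(t)$, and Lemma \ref{lem:closure} gives the required multiplier.

Conversely, suppose that one of the conditions fails. For each $j$, there is a measurable unit vector $w_j(t)\in\Lambda^-(t)\setminus K_j(t)$ on a set $E_j$ of positive measure. As in the proof of Theorem \ref{thm:weakest}, we may take these sets disjoint. Apply Lemma \ref{lem:real} to
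\[
w=\sum_j\frac{\one_{E_j}}{j^2|E_j|}\,w_j .
\]
Along a subsequence, $c^-_k\to0$ a.e.\ and $\{W^k\}$ has an integrable majorant. But every multiplier for $w$ satisfies $|\mu|>j|w|$ on $E_j$, so it is not integrable.
\end{proof}

The main theorem of \cite{MO26} is now recovered under weaker hypotheses.

\begin{corollary}
Let $\bar z$ be feasible and AWMP-regular. If it has an AWMP sequence with $\{W^k_x\}$ uniformly integrable, then it satisfies WMP.
\end{corollary}

\begin{proof}
Pass to a subsequence with $z^k\to\bar z$ a.e., and combine Theorem \ref{thm:awmp} with Lemma \ref{lem:limit}.
\end{proof}

The next corollary addresses the question, raised in \cite{MO26}, of the relation with classical qualifications. Let $U\equiv\R^m$. The CCP at time $t$ states that $K(t)$ contains every limit of $W(t,z^k,\mu^k)$ along admissible pairs with $z^k\to\bar z(t)$ and $r^k_j=0$ whenever $g_j(t,\bar z(t))<0$. It follows from each of the linear independence, Mangasarian--Fromovitz, constant rank and constant positive linear dependence conditions in the variable $z$ \cite{AMRS16}.

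\begin{corollary}
Let $U\equiv\R^m$, and let CCP hold for a.e.\ $t$. Then $\bar z$ is AWMP-regular if and only if (R3) holds. It is CAWMP-regular if and only if (R1) and (R3) hold.
\end{corollary}

\begin{proof}
If $z^k\to\bar z(t)$ and $c^-\to0$, the multipliers of the inactive constraints tend to zero. They can be deleted without changing the limit of $W$. Hence $\Lambda(t)\subset\Lambda^-(t)\subset K(t)$.
\end{proof}

The constraint $t^{1/2}u=0$ shows that (R3) is not automatic, even under linear independence. Our last criterion gives all the conditions at once. It is a relaxed form of CCQ \cite{CdP}, in which only one representation of each vector $W$ needs to be calibrated. It differs from the asymptotic CCQ of \cite[Definition 4.3]{MO26}, which the sequence of Example \ref{ex:spike} violates already for $b=u-x$.

\begin{theorem}\label{thm:crit}
Suppose that there are constants $L,M,\varepsilon>0$ such that, for a.e.\ $t$, $k_{bg}(t)\le L$ and the following holds. Let $(z,\mu)$ be admissible, with $|z-\bar z(t)|\le\varepsilon$ and $r_j=0$ whenever $g_j(t,\bar z(t))<-\varepsilon$. Then there is an admissible $(z,\mu')$ with the same $W$, with $|\mu'|\le M|W_u|$, and with $r'_j=0$ whenever $r_j=0$.

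Under this assumption, $\bar z$ is both CAWMP-regular and AWMP-regular.
\end{theorem}

\begin{proof}
Let $|z-\bar z(t)|\le\min\{\varepsilon,\varepsilon/(2L)\}$. If $g_j(t,\bar z(t))<-\varepsilon$, then $g_j(t,z)\le-\varepsilon/2$. Deleting the corresponding $r_j$ changes $W$ by at most $2Lc/\varepsilon$. The resulting vector $\tilde W$ satisfies $|\tilde W_x|\le LM|\tilde W_u|$, and (R1) follows.

Now let $w\in\Lambda^-(t)$. In a sequence defining $w$, delete the multipliers of all the constraints that are inactive at $\bar z(t)$; they tend to zero. The corresponding $\mu'$ are bounded. Any cluster point of them represents $w$ at $\bar z(t)$, with $c=0$ and norm at most $M|w|$. Hence $\Lambda^-(t)\cap B\subset K_M(t)$. This gives (R2), (R3) and, by Theorem \ref{thm:awmp}, AWMP-regularity.
\end{proof}

With $\mu'=\mu$, the theorem covers full rank and Mangasarian--Fromovitz conditions in $u$ that hold uniformly in a tube for the equality and $\varepsilon$-active constraints. It also covers a uniform constant rank situation with $U\equiv\R^m$. Suppose that, throughout the tube, each linearly independent subfamily of the equality and $\varepsilon$-active gradients has $u$-components that are uniformly linearly independent. Carath\'eodory's lemma for cones then provides $\mu'$.

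\section{Conclusions}\label{sec:concl}

Under the standard hypotheses alone, every weak local minimizer satisfies the complementary asymptotic weak maximum principle. That principle implies the classical one for all data exactly when (R1)--(R3) hold. Each condition excludes one way in which the limit can fail: a jump of the costate, a limit outside the multiplier cone, or a multiplier that is not integrable. Under WBCQ, linear problems already detect all three, so the smooth and nonsmooth theories have the same weakest qualification.

For convex constraints, and for uniformly smooth constraints with an error bound, we have also found the weakest qualification for minimizers. We have not obtained such a characterization for general nonconvex constraints. There, penalty-regularity is only shown to be sufficient.

\end{document}
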